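\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, mathtools, parskip, amsthm, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\mathbf{l}}

\title{Unbiased estimation of a probability with a prescribed law for the number of coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study unbiased, $[0,1]$-valued estimators of $f(x)$ computed from $L$ independent Ber$(x)$ variables, where $f : [0,1] \to (0,1)$ is known, $x$ is not, and $L$ is drawn in advance.
Koskela, Karvonen, {\L}atuszy\'nski and Span\`o constructed such an estimator for $f \in C^\rho[0,1]$ with $\rho > 3$, and Taylor has determined which power-law tails $L$ can have.
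We give a criterion for an arbitrary law.
It compares the errors of best polynomial approximation of $f$ with an explicit transform of the law.
The criterion is necessary even for adaptive procedures, and it is sufficient once $L$ is multiplied by $1+\eps$ and its tail by a constant.
The factor $1+\eps$ cannot be dropped.
As a consequence we find the exact constant in the best stretched-exponential tail available for each $f$.
The results extend to several dice and, for light tails, to functions which reach $0$ or $1$.
\end{abstract}

\section{Introduction}

A Bernoulli factory turns independent Ber$(x)$ variables, called $x$-coins, into a single $f(x)$-coin without knowledge of $x \in [0,1]$.
Having one is equivalent to having an unbiased estimator of $f(x)$ with values in $[0,1]$ \cite[Lemma 2.1]{LKPR11}.
Keane and O'Brien \cite{KO94} showed that a non-constant $f$ has a factory exactly when it is continuous and
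\begin{equation}\label{ko}
\min\{f(x), 1-f(x)\} \geq \min\{x, 1-x\}^r
\end{equation}
for some $r \in \bbN$.
The next question is how many coins are needed, and whether their number can be drawn before any of them is seen.
Factories with the latter property are called \emph{non-adaptive}; early examples appear in \cite{KO94, Men19}.

Koskela, Karvonen, {\L}atuszy\'nski and Span\`o \cite[Theorem 2]{KKLS25} obtained a non-adaptive factory by debiasing the adaptive one of Holtz, Nazarov and Peres \cite{HNP11}.
They take $f : [0,1] \to (0,1)$ in $C^\rho[0,1]$ with $\rho > 3$, and use $L$ coins, where
\begin{equation}\label{zeta_law}
\bbP(L = n) \propto n^{-\lambda} \quad \text{for } n \geq k,
\end{equation}
$1 < \lambda < (\rho-1)/2$, and $k$ is large.
They also ask for lighter tails when $f$ is infinitely differentiable.
Taylor \cite[Theorems 1.1 and 1.2]{Tay26} has since settled the case of power laws, for coins and for any finite number of dice: a tail of order $n^{-\rho/2}$, uniform in $x$, is attainable if and only if polynomials of degree $m$ approximate $f$ with error $O(m^{-\rho})$, and it is then attainable non-adaptively.
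At the other extreme, Nacu and Peres \cite{NP05} showed that exponential tails of adaptive factories on compact subsets of $(0,1)$ correspond to analyticity.

We replace \eqref{zeta_law} by an arbitrary law, with no regularity assumption.
Let $e_m(f)$ be the uniform distance from $f$ to the polynomials of degree less than $m$, and put
\begin{equation}\label{transform}
\kappa(n,m) \coloneqq \inf_{y \geq 0} e^{-my} \cosh^n y, \qquad \omega_L(m) \coloneqq \bbE[\kappa(L,m)].
\end{equation}
Theorem \ref{main} shows that the condition $e_m(f) = O(\omega_L(m))$ is necessary for any factory whose tail is of the order of that of $L$.
It is also sufficient for a non-adaptive factory whose tail is of the order of that of $(1+\eps)L$.
A power law does not notice a constant factor in the number of coins, but lighter tails do, and for them our theorem yields exact constants.
For example, if $e_m(f) = \exp(-(c+o(1))m^{2/3})$, then the supremum of those $b$ for which the tail $O(e^{-b\sqrt{n}})$ is attainable is $(2c/3)^{3/2}$, with or without adaptivity.

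Section \ref{boundary} makes any factory non-adaptive at a small cost in its worst-case tail, and extends the criterion to all continuous functions satisfying \eqref{ko} when the tail of $L$ is light.
It also shows that the estimator of \cite{KKLS25} itself stays in $[0,1]$ for all $\rho > 0$ and $1 < \lambda < 1+\rho/2$, whereas $\rho > 3$ was expected to be necessary \cite[Remark 3]{KKLS25}.
Section \ref{dice} treats dice.
All our tail bounds are uniform in $x$.
Adaptivity can be essential under other criteria, such as bounded variance and mean cost \cite{Ngu26}.

Two steps of our proof follow Taylor \cite{Tay26}: we cut a factory into blocks according to its running time, and we build an estimator from one fixed polynomial and a randomly chosen signed correction.
The latter is a form of debiasing \cite{McL11, RG15}.
Evaluating a factory at complex arguments goes back to \cite{NP05}.
Gaussian factors like $\kappa$ occur in the approximation of monomials \cite{NR76} and in bounds on the Bernstein coefficients of Chebyshev polynomials \cite{VKVK19}.
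What we add is a complex norm which controls both approximation errors and Bernstein coefficients with no loss in the exponent, and a way of dividing $f$ among the quantiles of $L$.
This division is in the spirit of $K$-divisibility in interpolation theory \cite{BK91}.

\section{Preliminaries}

A \emph{factory} for $f$ reads $x$-coins one at a time and has free access to auxiliary randomness.
For every $x \in [0,1]$ it stops after an almost surely finite number $N$ of coins, and returns $\psi \in [0,1]$ with $\bbE_x[\psi] = f(x)$.
Its \emph{tail} is $\tau(n) \coloneqq \sup_x \bbP_x(N > n)$.
It is non-adaptive if $N$ depends only on the auxiliary randomness.
Let $S_n$ be the sum of the first $n$ coins.
The output of a non-adaptive factory can be replaced by its conditional mean given $(N, S_N)$, which does not depend on $x$, so that it has the form $\psi(N, S_N)$.

The function $\kappa$ in \eqref{transform} is defined for real $n > 0$ and $m \geq 0$.
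It is nondecreasing in $n$, nonincreasing and log-concave in $m$, and vanishes for $m > n$.
For $m \leq n$, Cram\'er's formula for the simple random walk gives
\begin{equation}\label{cramer}
\kappa(n,m) = e^{-nI(m/n)}, \qquad I(u) \coloneqq \sum_{l \geq 1} \frac{u^{2l}}{2l(2l-1)},
\end{equation}
and hence
\begin{equation}\label{gaussian}
2^{-m^2/n} \leq \kappa(n,m) \leq e^{-m^2/(2n)}.
\end{equation}
For $a \geq 1$ and $y \geq 0$, integrating $\tanh(ay) \leq a \tanh y$ yields
\begin{equation}\label{cosh}
\cosh(ay) \leq \cosh^{a^2} y, \quad \text{and so} \quad \kappa(n, m/a) \leq \kappa(a^2 n, m).
\end{equation}

A polynomial $P$ of degree at most $n$ has unique Bernstein coefficients $P^{[n]}(0), \ldots, P^{[n]}(n)$ such that $\bbE_x[P^{[n]}(S_n)] = P(x)$.
We write $\|P\|_n \coloneqq \max_s |P^{[n]}(s)|$, and $\|P\|_\infty$ for the supremum norm on $[0,1]$.
For $n' \geq n$ we have $P^{[n']}(s) = \bbE[P^{[n]}(S_n) \mid S_{n'} = s]$.
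Thus inequalities between coefficients persist when the degree is raised, and $\|P\|_\infty \leq \|P\|_{n'} \leq \|P\|_n$.
The laws of $n$ draws with and without replacement from an urn of $n'$ balls in two colours are at $\ell^1$-distance at most $4n/n'$ \cite[Theorem 4]{DF80}, so that
\begin{equation}\label{urn}
|P^{[n']}(s) - P(s/n')| \leq \frac{4n}{n'} \|P\|_n.
\end{equation}

For $z \in \bbC$ and $t > 0$, define
\begin{equation*}
\sigma(z) \coloneqq |z| + |1-z|, \qquad \langle P \rangle_t \coloneqq \sup_{z \in \bbC} \frac{|P(z)|}{\sigma(z)^t}.
\end{equation*}
The latter is finite exactly when $\deg P \leq t$.
If $z = \cos^2(\theta/2)$ with $\theta \in \bbC$, then $\sigma(z) = \cosh(\operatorname{Im} \theta)$.
Parts (b) and (c) of the next lemma are classical, and due in substance to Bernstein and Achieser; see \cite{Ach56}.

\begin{lemma}\label{norms}
Let $P$ be a real polynomial.
\begin{enumerate}
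\item[(a)] If $P^{[n]} \geq 0$, then $\langle P \rangle_n \leq \|P\|_\infty$.
\item[(b)] If $\deg P \leq m$ and $\sigma(z) = \cosh y$ with $y \geq 0$, then $|P(z)| \leq e^{my} \|P\|_\infty$.
\item[(c)] If $\deg P \leq t$, then $e_m(P) \leq 3 \kappa(t,m) \langle P \rangle_t$ for all $m \in \bbN$.
\item[(d)] If $\deg P \leq t < n$, then $\|P\|_n \leq \sqrt{\pi n/(n-t)} \, \langle P \rangle_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the triangle inequality gives $|P(z)| \leq \sigma(z)^n P(|z|/\sigma(z))$.
For (b), note that $\phi(\theta) = P(\cos^2(\theta/2))$ is an even trigonometric polynomial of degree at most $m$, and apply the maximum principle to $e^{\ii m\theta}\phi(\theta)$ as a polynomial in $e^{\ii\theta}$.

For (c) we show that every trigonometric polynomial $\phi$ has an approximant $\tilde\phi$ of degree less than $m$ with
\begin{equation}\label{strip}
\sup_{\theta \in \bbR} |\phi(\theta) - \tilde\phi(\theta)| \leq 3 e^{-my} \sup_{|\operatorname{Im} \theta| \leq y} |\phi(\theta)|.
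\end{equation}
Let $\varrho = e^{-y}$, and obtain $\phi_+$, $\phi_-$ and $\phi_0$ by multiplying the $l$th Fourier coefficient of $\phi$ by
\begin{equation*}
\varrho^{m-l+|l-m|}, \qquad \varrho^{m+l+|l+m|}, \qquad \varrho^{2m+2|l|},
\end{equation*}
respectively.
The multiplier $\varrho^{\mp l}$ shifts the argument by $\mp \ii y$.
The multipliers $\varrho^{|l \mp m|}$ and $\varrho^{2|l|}$ are convolutions with (modulated) Poisson kernels, and so do not increase the supremum norm.
Hence each of the three functions is bounded on $\bbR$ by a third of the right-hand side of \eqref{strip}.
The multiplier of $\phi_+ + \phi_- - \phi_0$ equals one for $|l| \geq m$, so $\tilde\phi = \phi - \phi_+ - \phi_- + \phi_0$ satisfies \eqref{strip}.
It is real and even if $\phi$ is.
Taking $\phi(\theta) = P(\cos^2(\theta/2))$ and optimising over $y$ proves (c).

In (d), the coefficients with $s \in \{0,n\}$ are $P(0)$ and $P(1)$, which satisfy the bound.
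For $0 < s < n$ let $p = s/n$, $v = p(1-p)$ and $\mu = 1-p+pe^{\ii\theta}$.
The point $z = pe^{\ii\theta}/\mu$ has $\sigma(z) = 1/|\mu|$, and
\begin{equation*}
\mu^n P(z) = \sum_{j=0}^n P^{[n]}(j) \bbP_p(S_n = j) e^{\ii j\theta}.
\end{equation*}
For $|\theta| \leq \pi$ we have $|\mu|^2 = 1 - 4v\sin^2(\theta/2) \leq \exp(-4v\theta^2/\pi^2)$.
Extracting the $s$th Fourier coefficient therefore gives
\begin{equation*}
|P^{[n]}(s)| \, \bbP_p(S_n = s) \leq \frac{\langle P \rangle_t}{2\pi} \int_{-\pi}^{\pi} |\mu|^{n-t} \, d\theta \leq \langle P \rangle_t \sqrt{\frac{\pi}{8v(n-t)}}.
\end{equation*}
The claim follows from $\bbP_p(S_n = s) \geq (8nv)^{-1/2}$ \cite[Chapter 10, Lemma 7]{MS77}.
\end{proof}

Finally, for a random variable $L$ with values in $\bbN = \{1, 2, \ldots\}$, define the quantiles
\begin{equation*}
n_j \coloneqq \min\{n \in \bbN : \bbP(L > n) \leq 2^{-j}\}, \qquad j \geq 1.
\end{equation*}
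Then $\bbP(L \geq n_j) > 2^{-j}$.
Writing $L$ as a nonincreasing function of a uniform variable and splitting $(0,1)$ into dyadic intervals shows that, for nondecreasing $F \geq 0$,
\begin{equation}\label{quantile}
\bbE[F(L)] \leq \sum_{j \geq 1} 2^{-j} F(n_j) \leq 2\,\bbE[F(L)].
\end{equation}

\section{A debiased factory for every law}

Our main result is the following.

\begin{thm}\label{main}
Let $L$ be any $\bbN$-valued random variable, let $f : [0,1] \to [0,1]$, and let $A \geq 1$.
\begin{enumerate}
\item[(i)] If $f$ has a factory, adaptive or not, with $\tau(n) \leq A\,\bbP(L > n)$ for all $n$, then
\begin{equation*}
e_m(f) \leq 12 A\,\omega_L(m) \quad \text{for all } m \in \bbN.
\end{equation*}
\item[(ii)] Suppose that $e_m(f) \leq A\,\omega_L(m)$ for all $m \in \bbN$, and that $\delta \leq f \leq 1-\delta$ with $\delta > 0$.
Then for each $\eps \in (0,1]$ there are $k \in \bbN$ and a non-adaptive factory for $f$ with
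\begin{equation*}
\bbP(N > n) \leq \frac{1536 A}{\delta \eps^{3/2}} \, \bbP((1+\eps)L > n) \quad \text{for all integers } n \geq k.
\end{equation*}
\end{enumerate}
\end{thm}

\begin{remark}
The constant in front of the tail plays the role of the large lower cut-off in \eqref{zeta_law}; see Corollary \ref{equivalence}.
Part (ii) is false for $\eps = 0$, whatever the constant, as we show in Remark \ref{sharp}.
\end{remark}

\begin{proof}
There are three steps.
We prove (i), then split $f$ into polynomials matched to the quantiles of $L$, and then turn the splitting into an estimator.

\emph{Step 1: necessity.}
Set $n_0 = -1$ and $Q_j(x) = \bbE_x[\psi; \, n_{j-1} < N \leq n_j]$ for $j \geq 1$.
This is the mean of a nonnegative function of the first $n_j$ coins and the auxiliary randomness, so it is a polynomial with $Q_j^{[n_j]} \geq 0$.
Moreover $\|Q_j\|_\infty \leq A 2^{1-j}$, and $f = \sum_j Q_j$ uniformly.
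By Lemma \ref{norms}(a), (c) and \eqref{quantile},
\begin{equation*}
e_m(f) \leq \sum_{j \geq 1} e_m(Q_j) \leq 6A \sum_{j \geq 1} 2^{-j} \kappa(n_j, m) \leq 12A\,\omega_L(m).
\end{equation*}

\emph{Step 2: splitting.}
Assume that $e_m(f) \leq A\,\omega_L(m)$ for all $m$, and put $N_j = \lceil (1+\eps) n_j \rceil$ and $B = 128 A \eps^{-3/2}$.
Without using $\delta$, we construct polynomials $D_j$ such that
\begin{equation}\label{splitting}
f = \frac12 + \sum_{j \geq 1} D_j, \qquad \|D_j\|_{N_j} \leq B 2^{-j}.
\end{equation}
Since $\omega_L(m) \leq \bbP(L \geq m) \to 0$, for each $i \geq 0$ there is a polynomial $P_i$ with $\|f - P_i\|_\infty \leq A2^{-i}$.
Choose it of the least possible degree $m_i \geq 0$, with $P_0 = 1/2$.
The $m_i$ are nondecreasing, so $R_i \coloneqq P_i - P_{i-1}$ has degree at most $m_i$, and $\|R_i\|_\infty \leq 3A2^{-i}$.
If $m_i \geq 1$, minimality gives $e_{m_i}(f) \geq A2^{-i}$ and hence $\omega_L(m_i) \geq 2^{-i}$.
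The last bound also holds if $m_i = 0$, because $\omega_L(0) = 1$.
From \eqref{quantile} and $\kappa \leq 1$ we obtain
\begin{equation*}
Z_i \coloneqq \sum_{j=1}^{i+1} 2^{-j} \kappa(n_j, m_i) \geq \omega_L(m_i) - 2^{-i-1} \geq 2^{-i-1}.
\end{equation*}
We share $R_i$ among the levels $1 \leq j \leq i+1$ in proportion to the terms of this sum:
\begin{equation}\label{weights}
\alpha_{ij} \coloneqq \frac{2^{-j} \kappa(n_j, m_i)}{Z_i}, \qquad D_j \coloneqq \sum_{i \geq \max\{1, j-1\}} \alpha_{ij} R_i.
\end{equation}
The identity in \eqref{splitting} holds because $\sum_j \alpha_{ij} = 1$ and $\sum_i \|R_i\|_\infty < \infty$.

Let $a > 1$ and $y \geq 0$.
We use $\alpha_{ij} \leq 1$, then the definition of $\kappa$ at the point $ay$, and then \eqref{cosh}, to get
\begin{align}
\alpha_{ij} \leq \alpha_{ij}^{1/a} &\leq \big( 2^{i+1-j} e^{-a m_i y} \cosh^{n_j}(ay) \big)^{1/a} \notag \\
&\leq 2^{(i+1-j)/a} e^{-m_i y} \cosh^{a n_j} y. \label{weight_bound}
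\end{align}
The factor $e^{-m_i y}$ cancels the growth of $R_i$ allowed by Lemma \ref{norms}(b), so that
\begin{equation*}
\langle \alpha_{ij} R_i \rangle_{a n_j} \leq 3A 2^{-i} 2^{(i+1-j)/a} = 6A 2^{-j} \, 2^{-(i+1-j)(1-1/a)}.
\end{equation*}
Take $a = 1+\eps/2$.
Then $1 - 1/a \geq \eps/3$, and $1 - 2^{-u} \geq u/2$ for $u \in [0,1]$.
Summing over $i$ shows that $D_j$ is a polynomial with $\langle D_j \rangle_{a n_j} \leq 36 A 2^{-j}/\eps$.
Since $N_j/(N_j - a n_j) \leq 4/\eps$ and $36\sqrt{4\pi} < 128$, Lemma \ref{norms}(d) completes the proof of \eqref{splitting}.

\emph{Step 3: the estimator.}
Set
\begin{equation}\label{constants}
J = \lceil \log_2(3B/\delta) \rceil, \qquad k = \lceil 12 B N_J/\delta \rceil, \qquad G = \frac12 + \sum_{j=1}^{J} D_j.
\end{equation}
Independently of the coins, draw $T$ with $\bbP(T = j) = 2^{J-j}$ for $j > J$.
Flip $N = \max\{k, N_T\}$ coins and return
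\begin{equation}\label{estimator}
\psi = G^{[N]}(S_N) + 2^{T-J} D_T^{[N]}(S_N).
\end{equation}
The second term is bounded in absolute value by $B2^{-J} \leq \delta/3$, and so is $G - f$.
Applying \eqref{urn} to $G - 1/2$ gives $|G^{[N]}(S_N) - G(S_N/N)| \leq 4BN_J/k \leq \delta/3$.
Therefore $|\psi - f(S_N/N)| \leq \delta$ for every outcome, and $\psi \in [0,1]$.
Conditioning on $T$ gives $\bbE_x[\psi] = G(x) + \sum_{j > J} D_j(x) = f(x)$.
For an integer $n \geq k$, \eqref{quantile} yields
\begin{equation*}
\bbP(N > n) = 2^J \sum_{j > J} 2^{-j} \mathbf{1}\{(1+\eps) n_j > n\} \leq 2^{J+1} \, \bbP((1+\eps)L > n),
\end{equation*}
and $2^{J+1} \leq 12B/\delta = 1536 A/(\delta\eps^{3/2})$.
\end{proof}

The two parts combine into an equivalence, in which the law of the number of coins is prescribed in the same way as in \eqref{zeta_law}.
Write $L_\eps \coloneqq \lceil (1+\eps) L \rceil$.

\begin{cor}\label{equivalence}
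Let $L$ be unbounded and let $f : [0,1] \to (0,1)$ be continuous.
The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\eps > 0$, some factory for $f$ has tail $O(\bbP(L_\eps > n))$.
\item[(b)] For every $\eps > 0$, $e_m(f) = O(\omega_{L_\eps}(m))$.
\item[(c)] For every $\eps > 0$ and all large $k$, there is a non-adaptive factory for $f$ in which $N$ has exactly the law of $L_\eps$ given $L_\eps \geq k$.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem \ref{main}(i).
Assume (b), and apply Theorem \ref{main}(ii) to $L_\eta$ with parameter $\eta \in (0,1]$, where $(1+\eta)^2 < 1+\eps$.
This gives a non-adaptive factory with $\bbP(N > n) \leq K\,\bbP(L_\eps > n)$ for some $K$ and all $n$.
Once $\bbP(L_\eps \geq k) \leq 1/K$, the law in (c) stochastically dominates that of $N$.
Couple the two and ignore the surplus coins.
\end{proof}

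Next we evaluate the criterion on the scale between power laws and exponentials.

\begin{cor}\label{stretched}
Let $f : [0,1] \to (0,1)$ be continuous, let $0 < \beta < 1$, and put
\begin{equation*}
\gamma = \frac{2\beta}{1+\beta}, \qquad c = \liminf_{m \to \infty} \frac{-\log e_m(f)}{m^\gamma} \in [0,\infty], \qquad b^* = (2\beta)^\beta \Big( \frac{c}{1+\beta} \Big)^{1+\beta}.
\end{equation*}
If $0 < b < b^*$, then $f$ has a non-adaptive factory with tail $O(\exp(-bn^\beta))$.
If $b > b^*$, then no factory for $f$ has such a tail.
\end{cor}

\begin{proof}
Let $\bbP(L > n) = \exp(-bn^\beta)$.
By calculus,
\begin{equation*}
\min_{t > 0} \Big\{ bt^\beta + \frac{m^2}{2t} \Big\} = c(b) m^\gamma, \qquad c(b) \coloneqq (1+\beta) \big( b (2\beta)^{-\beta} \big)^{1/(1+\beta)},
\end{equation*}
and the minimiser $t$ is a constant multiple of $m^{2/(1+\beta)}$.
Since $m/t \to 0$, \eqref{cramer} gives
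\begin{equation*}
\omega_L(m) \geq \bbP(L \geq t) \kappa(t,m) \geq \exp(-(c(b) + o(1)) m^\gamma).
\end{equation*}
For $0 < b' < b$, \eqref{gaussian} gives $\omega_L(m) \leq \bbE[\exp(b'L^\beta)] \exp(-c(b') m^\gamma)$, and the expectation is finite.
Hence $-\log \omega_L(m) \sim c(b) m^\gamma$.
If the tail $O(\exp(-bn^\beta))$ is attained, Theorem \ref{main}(i) yields $c \geq c(b)$, that is, $b \leq b^*$.
If $b < b^*$, apply Theorem \ref{main}(ii) to the law with a parameter in $(b, b^*)$, with $\eps$ small.
\end{proof}

The constant $c$ can be read off from the Chebyshev coefficients $a_m$ of $f$, because $|a_m|/2 \leq e_m(f) \leq \sum_{l \geq m} |a_l|$.
It is positive for Gevrey functions.
Indeed, suppose that $\|f^{(l)}\|_\infty \leq C^{l+1} (l!)^s$ for all $l$, with $s > 1$.
Jackson's theorem \cite[Section 4.6]{Che66} gives $e_m(f) \leq (C'/m)^l \|f^{(l)}\|_\infty$ for $l \leq m/2$, with $C'$ absolute.
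Taking $l$ to be a small multiple of $m^{1/s}$ shows that $c > 0$ for $\gamma = 1/s$.
Thus Gevrey order $s$ yields a tail $O(\exp(-bn^{1/(2s-1)}))$.

\begin{remark}
If $\bbP(L > n) \asymp n^{-\rho/2}$, then $\omega_L(m) \asymp m^{-\rho}$ by \eqref{gaussian}, and we recover the one-coin case of Taylor's theorem.
Arbitrarily rough functions are covered too.
For non-constant continuous $f : [0,1] \to (0,1)$, let $L$ be supported on the squares with $\bbP(L \geq m^2) = e_m(f)/e_1(f)$.
Since $\kappa(m^2, m) \geq 1/2$, Theorem \ref{main}(ii) applies and gives the tail $O(e_{\lceil \sqrt{n/2} \rceil}(f))$.
\end{remark}

\begin{remark}\label{sharp}
The factor $1+\eps$ is needed for geometric laws.
Fix $y > 0$ and let $\bbP(L > n) = \cosh^{-n} y$.
For $n \geq m$, the product $\bbP(L = n)\kappa(n,m)$ is a constant multiple of $e^{-my} e^{-n\tilde I(m/n)}$, where $\tilde I(u) = I(u) - uy + \log\cosh y$ has a double zero at $\tanh y$.
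Summing over $n$ within $\sqrt{m}$ of $m/\tanh y$ shows that $\omega_L(m)$ is at least a constant multiple of $\sqrt{m}\,e^{-my}$.

Now let $f(x)$ be a small positive multiple of $(\cosh y + 1 - 2x)^{-3/2}$.
Then $f(\cos^2(\theta/2))$ is proportional to $|1 - e^{-y+\ii\theta}|^{-3}$.
The $l$th Taylor coefficient of $(1-u)^{-3/2}$ is $O(\sqrt{l})$, so the $m$th Chebyshev coefficient of $f$ is $O(\sqrt{m}\,e^{-my})$, and $e_m(f) = O(\omega_L(m))$.
Suppose that $f$ had a factory with tail $O(\cosh^{-n} y)$.
Applying Lemma \ref{norms}(a) to each $\bbE_x[\psi; \, N = n]$ and summing would give $|f(z)| \leq C/(\cosh y - \sigma(z))$ on the ellipse $\sigma(z) < \cosh y$.
This fails as $z$ increases to $(1 + \cosh y)/2$.

We also have $\omega_L(m) \leq e^{-my'} \bbE[\cosh^L y']$ for $0 < y' < y$.
Hence $f : [0,1] \to (0,1)$ admits a non-adaptive exponential tail exactly when $e_m(f)$ decays geometrically, which by Bernstein's theorem means that $f$ is analytic on $[0,1]$.
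This is the class sought in \cite[Section 5]{KKLS25}.
\end{remark}

\section{Adaptivity and boundary values}\label{boundary}

The estimator \eqref{estimator} needs room between $f$ and $\{0,1\}$.
To do without it we use the two-sided approximations of \cite{NP05}.
An \emph{envelope} for $f$ consists of integers $N_1 \leq N_2 \leq \ldots$ and polynomials $g_j, h_j$ of degree at most $N_j$, both converging to $f$, such that with $g_0 = 0$ and $h_0 = 1$,
\begin{equation}\label{envelope}
g_{j-1}^{[N_j]} \leq g_j^{[N_j]} \leq h_j^{[N_j]} \leq h_{j-1}^{[N_j]}, \qquad j \geq 1.
\end{equation}
The next lemma removes one polynomial from $f$ at a time, as in the construction of \cite{KO94}.

\begin{lemma}\label{peeling}
If an envelope for $f$ has $t_j \coloneqq \|h_j - g_j\|_{N_j} \to 0$, then $f$ has a non-adaptive factory with $\bbP(N > N_j) \leq t_j$ for all $j \geq 1$.
\end{lemma}

\begin{proof}
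Put $t_0 = 1$, and note that $t_j$ is nonincreasing by \eqref{envelope}.
Define polynomials by $u_0 = 0$ and
\begin{equation*}
u_j^{[N_j]} = \max\{ u_{j-1}^{[N_j]}, \, h_j^{[N_j]} - t_j \}.
\end{equation*}
In the next two sentences, inequalities refer to coefficients of degree $N_j$.
By induction $h_j - t_j \leq u_j \leq g_j$, and so $u_j \to f$.
Moreover $h_j - t_j \leq h_{j-1} - t_j \leq u_{j-1} + t_{j-1} - t_j$, whence $0 \leq u_j - u_{j-1} \leq t_{j-1} - t_j$.
Draw $T$ with $\bbP(T = j) = t_{j-1} - t_j$, flip $N = N_T$ coins, and return $(u_T - u_{T-1})^{[N]}(S_N)/(t_{T-1} - t_T)$.
This lies in $[0,1]$, and its mean telescopes to $f(x)$.
\end{proof}

\begin{thm}\label{transfer}
If $f : [0,1] \to [0,1]$ has a factory with tail $\tau$, then it has a non-adaptive factory with
\begin{equation*}
\bbP(N > n) \leq \sqrt{\frac{\pi n}{n-l}} \, \tau(l) \quad \text{for all integers } n > l \geq 1.
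\end{equation*}
\end{thm}

\begin{proof}
The given factory defines an envelope with $N_j = j$, $g_j(x) = \bbE_x[\psi; \, N \leq j]$ and $h_j(x) = g_j(x) + \bbP_x(N > j)$.
By Lemma \ref{norms}(a) and (d), $t_n \leq \|h_l - g_l\|_n \leq \sqrt{\pi n/(n-l)} \, \tau(l)$.
Dini's theorem gives $\tau(l) \to 0$, so Lemma \ref{peeling} applies.
\end{proof}

For light tails, the criterion of Theorem \ref{main} also survives at the boundary.

\begin{thm}\label{zeros}
Let $f : [0,1] \to [0,1]$ satisfy \eqref{ko}.
Let $L$ be unbounded, and suppose that for some $r' > r$ and $C_0 \geq 1$,
\begin{equation}\label{light}
\bbP(L > n') \leq C_0 (n/n')^{r'} \, \bbP(L > n) \quad \text{for all } n' \geq n \geq 1.
\end{equation}
If $e_m(f) = O(\omega_L(m))$, then for every $\eps \in (0,1]$ there is a non-adaptive factory for $f$ with tail $O(\bbP((1+\eps)L > n))$.
\end{thm}

Stretched-exponential laws satisfy \eqref{light} for every $r'$.
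Hence Corollary \ref{stretched} holds for every function which has a Bernoulli factory on $[0,1]$.

\begin{proof}
We turn the splitting \eqref{splitting} into an envelope by adding and subtracting a buffer, as in \cite{HNP11}.
Implicit constants do not depend on $i$ or $j$.
Let $G_j = 1/2 + D_1 + \ldots + D_j$.
We have $N_j \to \infty$, and \eqref{light} gives
\begin{equation}\label{growth}
N_i = O(2^{(i-j)/r'} N_j) \quad \text{for } i \geq j.
\end{equation}
Differentiating the Bernstein form gives $\|D_i^{(l)}\|_\infty \leq (2N_i)^l B 2^{-i}$.
Thus $f \in C^r[0,1]$ and $\|(f - G_j)^{(l)}\|_\infty = O(2^{-j} N_j^l)$ for $l \leq r$.
Recall that
\begin{equation}\label{coefficients}
P^{[n]}(s) = \sum_{l=0}^{s} \binom{s}{l} \frac{(n-l)!}{n!} P^{(l)}(0),
\end{equation}
with a symmetric formula at $1$.
Once $N_j \geq 2r$, we can therefore change the first $r$ and last $r$ values of $G_j^{[N_j]}$ by $O(2^{-j})$ to obtain a polynomial $F_j$ whose derivatives of order less than $r$ agree with those of $f$ at $0$ and $1$.
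For $i > j$, the coefficients $(F_i - F_j)^{[N_i]}(s)$ are $O(2^{-j})$ and vanish unless $r \leq s \leq N_i - r$.

Let $\chi_n(x) = \bbP_x(r \leq S_n \leq n-r)$.
We claim that
\begin{equation}\label{buffer}
\chi_n^{[n']} \geq \Big( \frac{n}{4rn'} \Big)^r \chi_{n'}^{[n']} \quad \text{for } n' \geq n \geq 2r.
\end{equation}
By symmetry it is enough to consider $r \leq s \leq n'/2$.
The left-hand side at $s$ is the probability that a uniform subset of size $n$, taken from $s$ ones and $n'-s$ zeros, contains at least $r$ of each.
It contains $r$ specified ones with probability at least $(n/(2n'))^r$.
Given this, $r$ randomly chosen further elements of the subset are all zeros with probability $\binom{n'-s}{r}/\binom{n'-r}{r} \geq (2r)^{-r}$.
This proves \eqref{buffer}.

By \eqref{growth}, \eqref{buffer} and $r' > r$, we can fix $\ell \in \bbN$ such that $\chi_{N_j} \geq 2^{1-\ell} \chi_{N_{j+\ell}}$ for all large $j$, as an inequality between coefficients of degree $N_{j+\ell}$.
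We then fix $K$ such that $\pm(F_{j+\ell} - F_j) \leq K 2^{-j-\ell} \chi_{N_{j+\ell}}$ in the same sense.
Along the large multiples $j$ of $\ell$, the polynomials
\begin{equation*}
g_j = F_j - K2^{-j} \chi_{N_j}, \qquad h_j = F_j + K2^{-j} \chi_{N_j}
\end{equation*}
are nested as in \eqref{envelope} and converge to $f$.
In particular $g_j \leq f \leq h_j$.

It remains to place their coefficients in $[0,1]$.
A union bound gives $\chi_n(x) \leq (n \min\{x, 1-x\})^r$, and $2^{-j} N_j^r \to 0$ by \eqref{growth}.
By \eqref{ko}, both $g_J$ and $1 - h_J$ are therefore positive on $(0,1)$ for some large multiple $J$ of $\ell$.
Each is a product of powers of $x$ and $1-x$ with a polynomial which is positive on $[0,1]$, and so by \eqref{urn} has nonnegative coefficients in all large degrees.
By nesting, $g_j^{[N_j]} \geq 0$ and $h_j^{[N_j]} \leq 1$ for all large multiples $j$ of $\ell$.
Lemma \ref{peeling}, applied to these $j$, gives a factory such that, for $N_j \leq n < N_{j+\ell}$,
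\begin{equation*}
\bbP(N > n) \leq 2K2^{-j} \leq 2^{\ell+1} K \, \bbP(L \geq n_{j+\ell}) \leq 2^{\ell+1} K \, \bbP((1+\eps)L > n). \qedhere
\end{equation*}
\end{proof}

Lemma \ref{norms} also widens the range of validity of the original debiased estimator.
That estimator rests on \cite[Theorem 8]{HNP11}: if $f : [0,1] \to (0,1)$ lies in the H\"older space $C^\rho[0,1]$, with $\rho > 0$ not an integer, then $f$ has an envelope with $N_j = j$ and $\|h_n - g_n\|_\infty = O(n^{-\rho/2})$.
Integer $\rho$ is covered below by lowering it slightly.

\begin{prop}\label{original}
Take such an envelope, and let $L$ have the law \eqref{zeta_law} with $1 < \lambda < 1 + \rho/2$.
For all large $k$, the estimator of \cite[Theorem 2]{KKLS25},
\begin{equation*}
\psi = g_{k-1}^{[L]}(S_L) + \sum_{n=k}^{L} \frac{(g_n - g_{n-1})^{[L]}(S_L)}{\bbP(L \geq n)},
\end{equation*}
is unbiased for $f(x)$ and lies in $[0,1]$.
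\end{prop}

\begin{proof}
As in \cite{KKLS25}, all terms are nonnegative and the mean telescopes to $f(x)$.
Put $W_n = 1/\bbP(L \geq n)$, so that $W_k = 1$ and $W_{n+1} - W_n = O(k^{1-\lambda} n^{\lambda-2})$.
Summation by parts gives
\begin{equation*}
\psi = g_L^{[L]}(S_L) + \sum_{n=k}^{L-1} (g_L - g_n)^{[L]}(S_L) \, (W_{n+1} - W_n).
\end{equation*}
By Lemma \ref{norms}(a) and (d), $(g_L - g_n)^{[L]} \leq \|h_n - g_n\|_L = O(n^{-\rho/2} \sqrt{L/(L-n)})$.
Let $\eta = 1 + \rho/2 - \lambda > 0$.
Splitting the sum at $n = L/2$ bounds it by $O(k^{1-\lambda}(k^{-\eta} + L^{-\eta})) = O(k^{-\rho/2})$, uniformly in $L \geq k$.
Now fix $l$ with $\|h_l\|_\infty < 1$.
For $k \geq l$, \eqref{urn} gives $g_L^{[L]} \leq h_l^{[L]} \leq \|h_l\|_\infty + 4l/k$.
Hence $\psi < 1$ for large $k$.
\end{proof}

\section{Dice}\label{dice}

We now pass to the setting of \cite[Theorem 1.2]{Tay26}.
There are $d$ dice with unknown face probabilities, so that $x$ ranges over a product $\Delta$ of $d$ closed simplices.
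A factory may choose which die to roll next, and $N$ counts all rolls.
A non-adaptive factory draws the number of rolls of each die in advance.
The errors $e_m(f)$ refer to total degree on $\Delta$.

\begin{thm}\label{dice_theorem}
Corollaries \ref{equivalence} and \ref{stretched} hold as stated for continuous $f : \Delta \to (0,1)$.
In particular, the formula for $b^*$ does not depend on the number of dice or of faces.
\end{thm}

The reduction to a single die in \cite{Tay26} loses powers of $d$ in the number of rolls, so we argue directly.
Consider first one die with $q \geq 2$ faces.
Polynomials, now with complex coefficients, are viewed on $\{z \in \bbC^q : \sum_j z_j = 1\}$, and $\sigma(z) = \sum_j |z_j|$.
The coefficients $P^{[n]}$ are indexed by the face counts in $n$ rolls.
Part (a) below is known \cite{Bar92}, and (c) uses convolution on a sphere in the manner of \cite{NS64}.

\begin{lemma}\label{die_lemma}
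Fix $a > 1$. There is $C = C(a,q)$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\deg P \leq m$ and $\sigma(z) = \cosh y$ with $y \geq 0$, then $|P(z)| \leq e^{my} \|P\|_\infty$.
\item[(b)] If $\deg P \leq t$ and $n \geq at > 0$, then $\|P\|_n \leq C \langle P \rangle_t$.
\item[(c)] For all large $m$ there is a linear map $V_m$ into the polynomials of degree less than $m$ such that, for all $P$ and all $y \geq 0$,
\begin{equation*}
\|P - V_m P\|_\infty \leq C e^{-my/a} \sup_{\sigma(z) \leq \cosh y} |P(z)|.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\Pi(w) = (w_1^2 + w_2^2, \ldots, w_{2q-1}^2 + w_{2q}^2)$ sends the unit sphere of $\bbR^{2q}$ onto the simplex.
For orthonormal $u, v \in \bbR^{2q}$, the function
\begin{equation*}
\phi_{u,v}(\theta) = P\big( \Pi(u \cos(\theta/2) + v \sin(\theta/2)) \big)
\end{equation*}
is a trigonometric polynomial of degree at most $\deg P$.
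For complex $\theta$, the argument of $P$ has $\sigma \leq \cosh(\operatorname{Im} \theta)$.

For (a), let $w = (\sqrt{z_1}, 0, \ldots, \sqrt{z_q}, 0)$.
The relations $\sum_j w_j^2 = 1$ and $\sum_j |w_j|^2 = \cosh y$ imply that $w = u\cosh(y/2) + \ii v \sinh(y/2)$ with $u, v$ orthonormal.
Thus $P(z) = \phi_{u,v}(\ii y)$, and the maximum principle applies as before.

For (b), fix counts $s$ and put $p = s/n$, labelled so that $p_1 \geq 1/q$.
Let $\mu = p_1 + \sum_{j \geq 2} p_j e^{\ii\theta_j}$.
As in Lemma \ref{norms}(d), $|P^{[n]}(s)|$ times the multinomial probability of $s$ under $p$ is at most $\langle P \rangle_t$ times the mean of $|\mu|^{n-t}$ over $[-\pi, \pi]^{q-1}$.
We have $|\mu|^2 \leq 1 - 4p_1 \sum_{j \geq 2} p_j \sin^2(\theta_j/2)$ and $n - t \geq (1 - 1/a)n$, so this mean is at most $C \prod_{j \geq 2} \max\{s_j, 1\}^{-1/2}$.
By Stirling's formula, the multinomial probability is at least a constant multiple of the same product.

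For (c), let $\xi$ be smooth, even, supported in $[-1,1]$, and equal to $t^{2q-2}/(2q-2)!$ for $t$ in a neighbourhood of $[-1/a, 1/a]$.
Define a polynomial $\Gamma_m$ of degree less than $m$ and a kernel $K_m$ by
\begin{equation*}
\Gamma_m(\cos\theta) = m^{2q-2} \sum_{l \in \mathbb{Z}} \xi(l/m) e^{\ii l\theta}, \qquad K_m(\theta) = (2\cos\theta - 2)^{q-1} \Gamma_m(\cos\theta).
\end{equation*}
The Fourier coefficients of $K_m$ are the central differences of order $2q-2$ of the sequence $m^{2q-2}\xi(l/m)$.
For large $m$ they equal one when $|l| \leq m/a$.
They are bounded, vanish for $|l| \geq m+q$, and have second differences $O(m^{-2})$.
Hence $|K_m(\theta)| \leq C\min\{m, 1/(m\theta^2)\}$ on $[-\pi, \pi]$, and the $L^1$ norms of the $K_m$ are bounded.
Integration against $K_m/(2\pi)$ returns the value at $0$ of any trigonometric polynomial of degree at most $m/a$.
By \eqref{strip}, the quantity
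\begin{equation*}
F(u) = \frac{1}{2\pi} \int_0^{2\pi} K_m(\theta) \, \bbE_v[\phi_{u,v}(\theta)] \, d\theta,
\end{equation*}
where $v$ is a uniform unit vector orthogonal to $u$, therefore differs from $P(\Pi(u))$ by at most the bound in (c).
Now $(2\cos\theta - 2)^{q-1}$ is a constant multiple of $\sin^{2q-2}(\theta/2)$, the density of the polar angle $\theta/2$ on the sphere.
So $F(u)$ is a constant multiple of the surface integral $\int \Gamma_m(2(u \cdot w)^2 - 1) P(\Pi(w)) \, dw$.
This is a polynomial in $u$ of degree at most $2m-2$, invariant under rotations of each of the $q$ coordinate planes.
It is thus of the form $(V_m P)(\Pi(u))$ with $\deg V_m P < m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dice_theorem}]
Fix $a > 1$; constants may depend on $a$ and on $\Delta$.
We prove Theorem \ref{main} with unspecified constants, with $\bbE[\kappa(a^4 L, m)]$ in place of $\omega_L(m)$ in (i), and with $a^9$ in place of $1+\eps$ in (ii).
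As $a$ is arbitrary, both corollaries then follow as before.

Put $V_0 = 0$ and let $H$ be a large integer.
For a vector $\bl = (l_1, \ldots, l_d)$ of nonnegative integers with sum $|\bl|$, let $U_\bl$ apply $V_{(l_\nu+1)H} - V_{l_\nu H}$ in the variables $z^{(\nu)}$ of die $\nu$, for each $\nu$.
Then $U_\bl P$ has degree less than $(l_\nu+1)H$ in $z^{(\nu)}$.
Using Lemma \ref{die_lemma}(c) for one die at a time gives, for every $y \geq 0$,
\begin{equation}\label{tensor}
\|U_\bl P\|_\infty \leq C e^{-|\bl| H y/a} \sup\{ |P(z)| : \max_\nu \sigma(z^{(\nu)}) \leq \cosh y \}.
\end{equation}
Letting $y \to \infty$, here and in Lemma \ref{die_lemma}(c), shows that $U_\bl P = 0$ if $|\bl| H > a \deg P$, and that $P = \sum_\bl U_\bl P$.

\emph{Necessity.}
The block $Q_j$ of Step 1 is a nonnegative combination of monomials of total degree at most $n_j$.
Hence $|Q_j(z)| \leq \|Q_j\|_\infty \max_\nu \sigma(z^{(\nu)})^{n_j}$.
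Step 1 carries over once we show that $|P(z)| \leq \max_\nu \sigma(z^{(\nu)})^n$ implies
\begin{equation}\label{compression}
e_m(P) \leq C \kappa(n, m/a^2) \leq C\kappa(a^4 n, m).
\end{equation}
The second inequality is \eqref{cosh}.
The first is clear for bounded $m$, since $e_m(P) = 0$ if $m > n$, while $e_m(P) \leq 1$ and $\kappa(n,m) \geq 2^{-m}$ otherwise.
It is also clear if $\kappa_0 \coloneqq \kappa(n, m/a^2) > 1/2$.
In the remaining case take $H = \lfloor (1 - 1/a) m/d \rfloor$.
Terms $U_\bl P$ with $u \coloneqq a|\bl|H/m \leq 1$ have total degree less than $m$.
For the others, \eqref{tensor} and log-concavity give
\begin{equation*}
\|U_\bl P\|_\infty \leq C \kappa(n, um/a^2) \leq C \kappa_0^u \leq C \kappa_0 2^{1-u}.
\end{equation*}
Since $H/m$ is bounded below, summing over $\bl$ proves \eqref{compression}.

\emph{Sufficiency.}
The coefficients of a fixed polynomial, for $k$ rolls of each die, differ from its values at the empirical frequencies by $O(1/k)$, as one checks on monomials.
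So a fixed number of rolls is enough if $f$ is a polynomial.
Otherwise define $P_i$, $R_i$, $m_i$ and $\alpha_{ij}$ as in Step 2.
Then $m_i \to \infty$, and we write $f = P_{i_0} + \sum_{i > i_0} R_i$ with $i_0$ large.

Let $\eta = (a^2 - a)/d$ and $\Lambda = \{\bl : |\bl| \leq a/\eta\}$.
For $i > i_0$ take $H = \lceil \eta m_i \rceil \leq a\eta m_i$ and $R_{i,\bl} = U_\bl R_i$.
Then $R_i = \sum_{\bl \in \Lambda} R_{i,\bl}$, and $\|R_{i,\bl}\|_\infty \leq CA2^{-i}$ by \eqref{tensor} with $y = 0$.
Fix $\bl \in \Lambda$ and consider the probability vector $p_\nu = (l_\nu+1)/(|\bl|+d)$.
The degree of $R_{i,\bl}$ in $z^{(\nu)}$ is at most $p_\nu (a/\eta + d) a\eta m_i = a^3 p_\nu m_i$.
Write $\sigma(z^{(\nu)}) = \cosh y_\nu$ with $y_\nu \geq 0$, and let $y = a^3 \sum_\nu p_\nu y_\nu$.
Lemma \ref{die_lemma}(a) gives $|R_{i,\bl}(z)| \leq CA2^{-i} e^{m_i y}$.
Let $D_{j,\bl}$ be the sum of $\alpha_{ij} R_{i,\bl}$ over $i > i_0$ with $i \geq j-1$.
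By \eqref{weight_bound}, \eqref{cosh} and convexity of $\log\cosh$,
\begin{equation*}
|D_{j,\bl}(z)| \leq CA2^{-j} \cosh^{a n_j} y \leq CA2^{-j} \prod_{\nu=1}^d \sigma(z^{(\nu)})^{a^7 p_\nu n_j}.
\end{equation*}
By Lemma \ref{die_lemma}(b), used for one die at a time, $D_{j,\bl}$ has an unbiased estimator bounded by $CA2^{-j}$ which rolls die $\nu$ exactly $\lceil a^8 p_\nu n_j \rceil$ times.

Now follow Step 3 with $G = P_{i_0} + \sum_{j \leq J} \sum_{\bl \in \Lambda} D_{j,\bl}$.
Draw $T$ as before and $\bl$ uniformly from $\Lambda$.
Estimate $G$ from $k$ rolls of each die, and add $|\Lambda| 2^{T-J}$ times the estimator of $D_{T,\bl}$.
The result is unbiased for $f$, and lies in $[0,1]$ if first $J$ and then $k$ are chosen large enough.
It uses at most $a^8 n_T + d(k+1)$ rolls, so by \eqref{quantile} its tail is $O(\bbP(a^9 L > n))$.
\end{proof}

\section{Implementability}

The estimator \eqref{estimator} does not require the iterative construction of \cite{HNP11}, and its least sample size $k$ is given by the formula \eqref{constants}.
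Nor does it require best approximations.
Step 2 works for any polynomials $P_i$ with $\|f - P_i\|_\infty \leq A2^{-i}$ and $\deg P_i \leq m_i$, provided that the $m_i$ are nondecreasing and $\omega_L(m_i) \geq 2^{-i}$.
Truncated Chebyshev series are enough in Corollary \ref{stretched}.
Since $\alpha_{ij} = 0$ for $m_i > n_j$, the sum defining $D_j$ in \eqref{weights} is finite whenever $m_i \to \infty$.
Each run then needs one Bernstein coefficient of $G$ and one of $D_T$, which \eqref{coefficients} provides.
We have not tried to optimise the numerical constants, and the value of $k$ in \eqref{constants} is large.

\section{Open problems}

Remark \ref{sharp} shows that our criterion does not describe the tails $O(\bbP(L > n))$ exactly for every law.
We do not know a criterion which does, or whether adaptive and non-adaptive factories differ at that precision.
Theorem \ref{transfer} with $l = n-1$ limits any such difference to one extra coin and a factor $\sqrt{\pi n}$ in the tail.

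Theorem \ref{zeros} is restricted to one coin and to laws satisfying \eqref{light}.
We have no criterion which covers every law when $f$ reaches $0$ or $1$, although for one coin Theorem \ref{transfer} reduces the problem to adaptive factories.

\end{document}
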